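# Input Grammar Synthesis Is Exponentially Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of a grammar for a context-free input language from uniformly random valid inputs and a membership oracle. We prove that it is NP-hard to obtain even a very weak approximation. For some constant $c>0$, it is hard to distinguish languages of $n$-bit strings that have a polynomial-size grammar from languages for which every probabilistic grammar of size $2^{n^c}$ has overlap at most $2^{-n^c}$ with the uniform distribution on valid inputs. The same gap holds for the recall of grammars that generate only valid inputs, and for the $F_1$ score of grammars of subexponential ambiguity. It persists if the learner receives the code of a recognizer, and if it may output any decomposable probabilistic circuit. Under the randomized Exponential Time Hypothesis, grammar synthesis therefore requires time $2^{n^{\Omega(1)}}$.

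## 1 Introduction

Bastani, Sharma, Aiken and Liang [6] proposed to recover the input grammar of a program from valid seed inputs and blackbox executions. Their tool GLADE generalizes the seeds greedily, and its output is used to fuzz the program. A series of tools has followed [3, 4, 24, 27, 29]. Each is either a heuristic or has guarantees only for a restricted class of languages.

The authors of [6] observe that a greedy step can commit to a structure that is incompatible with a later generalization. They accept this as the price of efficiency. This leaves a basic question open: can an efficient algorithm approximately recover a grammar for every context-free input language?

Existing lower bounds do not settle it. Cryptographic hardness with membership queries relies on an adversarial distribution of examples [2], whereas the seeds in [6] are sampled from the language itself. Hardness for probabilistic models hides a secret in the probabilities of strings [25], which cannot be done when the seeds are uniform. Hardness of grammar minimization is not enough either, since a fuzzer may use a grammar that is large and only partly correct.

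We show that the answer is no, by an exponential margin. The obstruction is the choice of nesting. A derivation tree can connect distant positions of a string, but its connections cannot cross. We construct languages that are easy to recognize and easy to sample, but for which a grammar must select, among many crossing connections, a compatible family that meets a list of demands. Any grammar of nontrivial quality displays such a family in its derivation trees, and finding one is NP-hard.

Our contributions are:

- We prove an exponential NP-hardness gap for approximate grammar synthesis, under three measures of quality (Section 3).
- We give a reduction whose language can be queried and sampled without knowing the solution that its small grammar encodes (Sections 4 and 5).
- We show how to decode a solution from any successful grammar, including one whose constituents are arbitrary sets of positions (Section 6).

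## 2 Problem Formulation

Let $\Sigma=\{0,1\}$, let $L_*\subseteq\Sigma^n$ be the nonempty target language, and let $P$ be the uniform distribution on $L_*$. The learner receives $n$ and a number $m$ such that $L_*$ has a context-free grammar of size at most $m$. It can draw independent seeds from $P$ and query membership in $L_*$. This is the sampling model of De, Diakonikolas and Servedio [11], with the oracle of [6] added.

We allow a larger class of outputs than context-free grammars.

**Definition 2.1.** In a *positional grammar*, each nonterminal has a nonempty *scope* contained in $[n]$, and the start symbol has scope $[n]$. There are two kinds of production:

- $A\to A'A''$, where the scopes of $A'$ and $A''$ partition the scope of $A$.
- $A\to\sigma$, where the scope of $A$ is a single position, which receives the letter $\sigma$.

The size is the number of productions. In a *weighted* grammar, each production has a nonnegative weight, and a derivation is drawn with probability proportional to the product of its weights. We write $Q$ for the resulting distribution on derivations, and also on $\Sigma^n$.

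Positional grammars are a normal form for smooth decomposable probabilistic circuits. Taking tuples of intervals as scopes, they also capture multiple context-free grammars of fixed rank and fan-out. For context-free grammars we use the following standard fact (proven in Appendix C.1).

**Proposition 2.2.** *Let $C$ be a weighted context-free grammar of size $m$ in which every string has finite total weight. Some weighted positional grammar of size $(mn)^{O(1)}$ gives each string of length $n$ the same total weight as $C$.*

Thus a probabilistic context-free grammar is treated as conditioned on length $n$, which can only help it.

In [6], the *precision* of a grammar is $Q(L_*)$ and its *recall* is $P(\hat L)$, where $\hat L$ is the set of generated strings. Read literally, these can be satisfied trivially. A grammar that outputs one seed with probability $1-\eta$, and an arbitrary string otherwise, has recall $1$ and precision at least $1-\eta$. We consider three ways to exclude this.

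**Definition 2.3.** Let $\hat L\subseteq\Sigma^n$ be the set of strings of length $n$ generated by a grammar.

- The *overlap* of a weighted grammar is $\operatorname{ov}(Q,P)=\sum_\alpha\min(Q(\alpha),P(\alpha))$.
- The grammar is *sound* if $\hat L\subseteq L_*$. We then measure its recall $P(\hat L)$.
- The grammar has *ambiguity $a$* if each string in $\hat L$ has at most $a$ derivations. We then measure its score $F_1=2|\hat L\cap L_*|/(|\hat L|+|L_*|)$.

Overlap is one minus total variation distance, and it measures the grammar as a fuzzer. The fraction of valid inputs generated with at least $1/\lambda$ of their fair probability is at most $\lambda\cdot\operatorname{ov}(Q,P)$. Soundness is the ideal that the checks of GLADE approximate. The $F_1$ score combines precision and recall when both are measured by counting strings.

## 3 Overview

Our main result is the following gap.

**Theorem 3.1.** *There are a constant $c>0$ and a randomized polynomial-time reduction that maps a 3-CNF formula $\varphi$ to a length $n\ge|\varphi|$ and a language $L_\varphi\subseteq\Sigma^n$. The reduction supplies a polynomial-time recognizer and an expected polynomial-time uniform sampler for $L_\varphi$. Moreover:*

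*(a) If $\varphi$ is satisfiable, then $L_\varphi$ has a context-free grammar of size $n^{O(1)}$. An unambiguous subgrammar has recall at least $1-1/n$ and, with suitable probabilities, overlap at least $1-1/n$.*

*(b) If $\varphi$ is unsatisfiable, then with probability $1-o(1)$, every context-free or positional grammar of size at most $2^{n^c}$ has:*

- *overlap at most $2^{-n^c}$, whatever its weights;*
- *recall at most $2^{-n^c}$, if it is sound;*
- *$F_1$ score at most $2^{-n^c}$, if it has ambiguity at most $2^{n^c}$.*

Call a grammar *$T$-adequate* if it has overlap at least $1/T$, or is sound with recall at least $1/T$, or has ambiguity at most $T$ and $F_1\ge1/T$. We take the learner's output to be positional or in Chomsky normal form, with rational weights if it has weights.

**Theorem 3.2.** *There is a constant $\gamma>0$ with the following property. Let $T$ be nondecreasing and time-constructible, with $x\le T(x)\le2^{x^\gamma}$ for large $x$. Suppose that a learner runs in time $T(n+m)$ and returns a $T(n+m)$-adequate grammar with probability at least $1/2$. Then 3-SAT has a randomized algorithm with one-sided error and running time $T(|\varphi|^{O(1)})^{O(1)}$.*

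*In particular, a polynomial-time learner implies $\mathrm{NP}=\mathrm{RP}$. Under the randomized Exponential Time Hypothesis, there is $\gamma'>0$ such that no learner achieves this guarantee with $T(x)=2^{x^{\gamma'}}$. These statements hold even if the learner is given the code of the recognizer and the sampler.*

We prove both theorems in Appendix D.

**Example.** Consider strings with four blocks $x,y,x',y'$, where the last two are written backwards and ones are rare. A string is invalid if $x_j=y_j=x'_j=y'_j=1$ for some $j$. A grammar can nest $x$ with $x'$ and check that $x_j$ and $x'_j$ are never both one. In the rare cases where they are, it can remember $j$ and inspect $y_j$ and $y'_j$ directly. It could equally nest $y$ with $y'$. The two nestings cross, so it must choose between them. The language does not depend on the choice, so neither seeds nor queries reveal it.

**Reduction.** Phase one builds a family of forbidden patterns in which such choices encode an NP-hard problem. Phase two turns the patterns into a language that is exactly context-free whenever the problem has a solution.

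**Decoding.** We cut each derivation into small pieces that are independent given a short description. If no piece contains two cells of a pattern, the grammar cannot prevent that pattern except by almost never writing a one in some of its cells. Doing so for many cells would lose nearly all valid inputs.

## 4 Phase One: From Formulas to Patterns

We work with *cells* $1,\dots,N$, arranged on a line. A matching of cells is *non-crossing* if it has no two pairs $\{i,j\}$ and $\{k,l\}$ with $i<k<j<l$. A partition of the cells *cuts* a pair if it places the two cells in different parts. Throughout, $\varphi$ is padded so that $N$ is sufficiently large.

### 4.1 Demands

We use the hardness of label cover, which follows from the PCP theorem and parallel repetition [5, 31]. There are a constant $D\ge4$ and a polynomial-time map from $\varphi$ to a set $V$ of variables and a nonempty set $W$ of constraints. Each constraint is a pair $(u,v)$ of distinct variables with a map $\pi_{uv}:[D]\to[D]$. A labeling $\ell:V\to[D]$ satisfies it if $\pi_{uv}(\ell(u))=\ell(v)$. If $\varphi$ is satisfiable, some labeling satisfies all constraints. Otherwise, no labeling satisfies more than a tenth of them.

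A *link* is a pair $(u,a)\in V\times[D]$. For each constraint $(u,v)$ and each $S\subseteq[D]$, we form the *demand*
$$\{(u,a):\pi_{uv}(a)\notin S\}\;\cup\;\{(v,b):b\in S\}.$$
Each demand is a nonempty set of at most $2D$ links. We put $r=4D$.

### 4.2 Incompatible Nestings

Let $R=2^q$ be the least power of two that is at least $(|V|\,|W|\,|\varphi|)^{200(D+1)}$. A *gadget* has cells $(i,x)$ for $0\le i\le q$ and $0\le x<R$. The layers $i=0,\dots,q$ are listed in order, with $x$ increasing in even layers and decreasing in odd layers. For $1\le i\le q$, the gadget has:

- **Straight pairs:** $\{(i-1,x),(i,x)\}$.
- **Shifted pairs:** $\{(i-1,x),(i,x+2^{i-1})\}$, whenever $x+2^{i-1}<R$.

Grouping the pairs by their kind and by the parity of $i$ gives four matchings $M_1,\dots,M_4$.

**Proposition 4.1.** *Each $M_j$ is non-crossing and has at least $R/2$ pairs. Every partition of the gadget into parts of size at most $R/4$ cuts at least $R/8$ pairs of some $M_j$.*

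We give a proof in Appendix A.1. Thus a grammar can follow any one of the four matchings, but no decomposition into small pieces respects all four.

For each variable $u$ and each four labels $a_1<\dots<a_4$, we create a gadget and assign its matching $M_j$ to the link $(u,a_j)$. The gadgets occupy consecutive disjoint intervals. Let $M_{u,a}$ be the union of the matchings assigned to $(u,a)$. The total number of cells is $N=gR$, where $g=|V|\binom D4(q+1)$.

### 4.3 Patterns

For each demand, we independently sample $\mu=4N\lceil\log_2N\rceil(16g)^{2D}$ *patterns*. A pattern is obtained by choosing an independent uniform pair from $M_{u,a}$ for each link $(u,a)$ of the demand, and taking the union. It has between $2$ and $r$ cells.

Two distinct cells are *neighbors* if some pattern contains both. We repeat the sampling until every cell has at most $\Delta=N^{1/20}$ neighbors.

Let $B=\lfloor R/(16(r+1))\rfloor$. A partition of the cells is *fine* if its parts have size at most $B$. It *keeps* a link $(u,a)$ if it cuts fewer than $R/8$ pairs of $M_{u,a}$. It *passes* if it is fine and keeps a link of every demand. This condition can be tested in polynomial time.

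**Definition 4.2.** A partition is *leaky* if, for every set $Z$ of at most $B$ cells, some pattern is disjoint from $Z$ and has its cells in pairwise different parts.

**Proposition 4.3.** *We have $B\ge N^{19/20}$, and each sampling attempt succeeds with probability at least $1/2$. Moreover:*

*(a) If $\varphi$ is satisfiable, there is a non-crossing matching $M$ such that every pattern contains a pair of $M$.*

*(b) If some partition passes, then $\varphi$ is satisfiable.*

*(c) With probability at least $1-2^{-N}$, every fine partition passes or is leaky.*

We give a proof in Appendix A.2.

## 5 Phase Two: From Patterns to a Language

We identify a string of length $N$ with its set of ones. Put
$$h=\lceil N^{1/3}\rceil,\qquad p=h/N,\qquad t=8r+32,\qquad J=N^{r+3},\qquad n=NJ.$$
Let $\Omega$ be the set of strings of length $N$ with exactly $h$ ones, and let $U$ be uniform on $\Omega$. A *collision* of a string $x$ is a pair of neighbors contained in $x$. The string is:

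- *clean* if it has no collision;
- *crowded* if some $t$ of its collisions form a forest;
- *forbidden* if it contains a pattern.

The target language is
$$L_1=\{x\in\Omega: x\text{ is crowded or not forbidden}\},\qquad L_\varphi=(L_1)^J.$$
We call the $J$ blocks of length $N$ in a string its *records*.

Crowded records are accepted so that a grammar never has to remember more than a constant number of collisions. They are too rare to affect the lower bound.

**Proposition 5.1.** *We have $N\Delta p^2\le N^{-1/4}$ and $pB\ge N^{1/4}$. Furthermore, $U(\text{not clean})\le N^{-1/4}$ and $U(\text{crowded})\le N^{-t/4}$.*

We give a proof in Appendix B.1. Clean strings of $\Omega$ belong to $L_1$, so $U(L_1)\ge1/2$. Hence $P$ can be sampled by rejection, one record at a time. Under $P$, the records are independent, and each has density at most $2$ with respect to $U$. Membership in $L_\varphi$ is decidable in polynomial time. None of this uses a solution of $\varphi$.

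**Proposition 5.2.** *If $\varphi$ is satisfiable, then $L_\varphi$ has the grammars described in Theorem 3.1(a).*

We give a proof in Appendix B.2.

## 6 Decoding a Synthesized Grammar

Fix a positional grammar with $s$ productions. The *level* of a nonterminal $A$ is $\lceil|\operatorname{scope}(A)|/B\rceil$. A binary production is *critical* if both nonterminals on its right side have lower level than its left side. The *skeleton* of a derivation is the set of critical productions it uses. The *box* of a skeleton $\kappa$ is the set of strings having a derivation with skeleton $\kappa$.

**Proposition 6.1.** *There are at most $(s+1)^{2n/B}$ skeletons. Each skeleton $\kappa$ determines, in polynomial time, a partition $\Pi_\kappa$ of $[n]$ into parts of size at most $B$. Its box is a Cartesian product over these parts. For any weights with $Q(\kappa)>0$, the restrictions of the generated string to the parts are independent conditional on $\kappa$.*

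We give a proof in Appendix C.2. The conditional independence is exact because criticality is a property of individual productions.

Restricting $\Pi_\kappa$ to a record gives a fine partition of the cells. We call $\kappa$ *leaky* if all $J$ restrictions are leaky. The next two propositions show that leaky skeletons contribute almost nothing. Both hold whether or not $\varphi$ is satisfiable.

**Proposition 6.2.** *Suppose $s+1\le2^{N^{1/10}}$. For all weights,*
$$\operatorname{ov}(Q,P)\le Q(\text{the skeleton is not leaky})+2^{-N}.$$

**Proposition 6.3.** *Suppose $s+1\le2^{N^{1/10}}$ and the grammar is sound. Then the union of the boxes of leaky skeletons has $P$-measure at most $2^{-N}$.*

We give proofs in Appendices C.3 and C.4. To decode an adequate grammar, it therefore suffices to generate or parse some strings and test the partitions defined by their derivations.

## 7 Discussion

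**Source of the hardness.** Our languages are easy to fuzz by rejection sampling. What is hard is to express them as grammars. The incompatible choices observed in [6] are therefore not only a defect of greedy search. In the worst case, no efficient search strategy resolves them, even with an exponentially larger grammar. Access to some program that recognizes the language does not help either. A whitebox method can succeed on our instances only by exploiting a parser that already embodies a suitable nesting.

**Limitations.** The constant $c$ is very small, and the languages are artificial. The exact target grammar is ambiguous, although an unambiguous subgrammar generates almost all of its strings. We do not prove hardness for deterministic targets.

Our $F_1$ bound also does not cover unsound outputs of unrestricted ambiguity. In such a grammar, many boxes could share the same few invalid strings. Excluding this possibility resembles proving a lower bound for Arthur–Merlin communication. The overlap bound does apply to these grammars, under every choice of probabilities.

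## 8 Related Work

**Input grammar synthesis.** GLADE [6] was reexamined in [8]. It was followed by Arvada [27], TreeVada [4], Crucio [29] and XVada [3]. V-Star [24] has exact-learning guarantees for visibly pushdown languages under assumptions on their delimiters. Our result shows that some restriction on the target is necessary for an efficient guarantee of any of the three kinds in Definition 2.3.

**Hardness of learning with queries.** Angluin and Kharitonov [2] prove cryptographic hardness for context-free grammars. Their result applies to every representation of the hypothesis, but uses a specially constructed distribution. Feldman [16] and Koch, Strassle and Tan [26] prove NP-hardness of proper learning with queries for DNF formulas and decision trees, also under constructed distributions. We know of no earlier hardness result for grammar synthesis from uniform valid inputs and membership queries that tolerates exponentially larger hypotheses.

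**Learning generators.** Kearns et al. [25] relate the learning of probabilistic automata to noisy parity. Learning from uniform positive examples is studied in [11] and, recently, by Kalavasis, Li and Zampetakis [23]. Leland and Choi [28] prove that approximating an arbitrary given distribution by a tractable model is NP-hard. Our theorem holds for efficiently samplable distributions, under the promise that a small model exists.

**Techniques.** Several ingredients are adapted from earlier work.

- The demands follow reductions from label cover to set cover [30].
- The gadget is a layered form of the logarithmic-degree monotone expanders discussed in [14]. See [13] for expanders with few non-crossing pages.
- Critical productions adapt the critical vertices of parallel tree contraction [18].
- Decomposing a circuit into product sets is standard in knowledge compilation [9, 12].
- The use of sparse strings follows the disjointness bound of Babai, Frankl and Simon [7].
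- Appendix C.3 uses the concentration argument for read-$k$ families [17].
- Appendix C.4 passes to a spread subfamily, as in [1].

## 9 Conclusion

Synthesizing a grammar for an arbitrary context-free input language is exponentially hard to approximate, even from ideal seeds and a known recognizer. Algorithms with worst-case guarantees must restrict the language, use information about its nesting, or produce something other than a decomposable grammar. Whether deterministic context-free languages avoid this barrier remains open.

## A Properties of Phase One

We use two standard tail bounds [15, 22] in the appendices. Let $X$ be a sum of independent indicators.

- If $a\ge6\,\mathbb EX$, then $\Pr[X\ge a]\le2^{-a}$.
- We have $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$. This bound also holds for hypergeometric $X$.

### A.1 Proof of Proposition 4.1

Fix $i$ and a kind of pair. These pairs preserve the order of the coordinate $x$, and they join adjacent layers listed in opposite directions. They are therefore nested. Different values of $i$ with the same parity use disjoint intervals, so each $M_j$ is a non-crossing matching. Each $i$ contributes at least $R-2^{i-1}\ge R/2$ pairs of each kind.

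For $x\le y$, form a path from $(0,x)$ to $(q,y)$ as follows. At step $i$, take the shifted pair if the binary digit of $y-x$ of value $2^{i-1}$ is one, and the straight pair otherwise. All intermediate coordinates lie between $x$ and $y$, so these pairs exist.

A given pair lies on at most $R/2$ paths, because the other $q-1$ digits determine both $x$ and $y$. There are at least $R^2/2$ paths, and at most $R\cdot R/4$ have both ends in one part. Each remaining path contains a cut pair. Thus at least $(R^2/4)/(R/2)=R/2$ pairs are cut, and some $M_j$ contains at least $R/8$ of them. $\square$

### A.2 Proof of Proposition 4.3

**Parameters.** Let $d=|W|2^D$ be the number of demands. By the choice of $R$, both $g$ and $d$ are $O(R^{1/(200(D+1))}\log R)$. In particular, $B\ge N^{19/20}$.

A random pair of a link contains a given cell with probability at most $2/R$. The expected number of patterns containing that cell is therefore at most
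$$d\mu r/R=4drg\lceil\log_2N\rceil(16g)^{2D}\le N^{1/50}.$$
By the upper tail bound and a union bound, with probability at least $1/2$ every cell lies in fewer than $N^{1/30}$ patterns. In that event, each cell has at most $rN^{1/30}\le\Delta$ neighbors.

**Part (a).** Let $\ell$ satisfy all constraints, and put $M=\bigcup_uM_{u,\ell(u)}$. This uses at most one matching from each gadget, so $M$ is a non-crossing matching.

The demand for $(u,v)$ and $S$ contains $(v,\ell(v))$ if $\ell(v)\in S$, and contains $(u,\ell(u))$ otherwise. Every pattern of that demand thus contains a pair of $M$.

**Part (b).** Fix a passing partition, and let $K_u$ be the set of labels $a$ such that $(u,a)$ is kept. If $K_u$ contained four labels, their gadget would contradict Proposition 4.1. Hence $|K_u|\le3$.

For a constraint $(u,v)$, consider the demand with $S=[D]\setminus K_v$. Its kept link must be some $(u,a)$ with $\pi_{uv}(a)\in K_v$. Now label each variable by a uniform element of its set $K_u$, or arbitrarily if that set is empty. Each constraint is satisfied with probability at least $1/9$. Some labeling therefore satisfies more than a tenth of the constraints, so $\varphi$ is satisfiable.

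**Part (c).** Fix a fine partition that does not pass, and a set $Z$ with $|Z|\le B$. Some demand has at least $R/8$ cut pairs in each of its links.

Sample a pattern for this demand, one pair at a time. Call a pair *good* if it is cut, avoids $Z$, and avoids every part met by an earlier pair. At most $(r+1)B\le R/16$ cells are excluded, and each lies in at most one pair of the current matching. So at least $R/16$ of its at most $N$ pairs are good. All chosen pairs are good with probability at least $(16g)^{-2D}$, and then the pattern meets the requirement of Definition 4.2.

The probability that all $\mu$ samples fail is at most $e^{-4N\log_2N}\le N^{-4N}$. There are at most $N^N$ partitions and $2^N$ sets $Z$, so the total failure probability is at most $2^{-2N}$. Conditioning on the neighbor bound at most doubles it. $\square$

## B Properties of Phase Two

### B.1 Proof of Proposition 5.1

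Since $N^{-2/3}\le p\le2N^{-2/3}$, we have
$$N\Delta p^2\le4N^{-17/60}\le N^{-1/4},\qquad pB\ge N^{17/60}\ge N^{1/4}.$$
For every set $S$ of cells, $U(S\subseteq x)\le p^{|S|}$. A union bound over pairs of neighbors gives $U(\text{not clean})\le N\Delta p^2$.

Consider forests of neighbor pairs with $t$ edges, $k$ components and no isolated vertices. Each has $t+k$ vertices. There are at most $N^k(2t\Delta)^t$ of them: choose a root in each component, and then repeatedly attach a neighbor to a vertex already chosen. Since $Np\ge1$,
$$U(\text{crowded})\le\sum_{k=1}^tN^k(2t\Delta)^tp^{t+k}\le t(2t)^t(4N^{-17/60})^t\le N^{-t/4}.\qquad\square$$

### B.2 Proof of Proposition 5.2

Take $M$ from Proposition 4.3(a), and delete any pair that lies in no pattern.

**Simple sets.** Call a subset of $\Omega$ *simple* if it is defined by fixing the values of some cells and requiring that certain pairs of $M$ are not contained in $x$.

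A simple set has an unambiguous grammar of size $N^{O(1)}$. Use a nonterminal $[i,j,k]$ for each interval $[i,j]$ that no pair of $M$ leaves, and each number $k$ of ones. If $i$ is unmatched, use the productions
$$[i,j,k]\to\sigma\,[i+1,j,k-\sigma].$$
If $i$ is matched to $i'$, use the productions
$$[i,j,k]\to\sigma\,[i+1,i'-1,k_1]\,\sigma'\,[i'+1,j,k_2],\qquad \sigma+\sigma'+k_1+k_2=k.$$
Only values of $\sigma$ and $\sigma'$ permitted by the simple set are included. An empty interval with $k=0$ derives the empty string. The start symbol is $[1,N,h]$.

**Uncrowded strings.** For a set $X$ of cells, let $F(X)$ be the set of pairs of $M$ contained in $X$. Let $\Gamma(X)$ be the union of the patterns that contain a pair of $F(X)$. For $x\in\Omega$, put $Y(x)=x\cap\Gamma(x)$. We make three observations.

1. Every pattern contained in $x$ contains a pair of $F(x)$, and so is contained in $Y(x)$. Thus $x$ is forbidden exactly when $Y(x)$ contains a pattern.
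2. Every cell of $Y(x)$ has a neighbor in $Y(x)$. If $|Y(x)|\ge2t$, a spanning forest on $Y(x)$ has at least $t$ edges, and $x$ is crowded.
3. We have $F(Y(x))=F(x)$. Consequently, $Y(x)=Y$ holds exactly when $x\cap\Gamma(Y)=Y$ and $x$ contains no pair of $M\setminus F(Y)$.

By the third observation, each nonempty set $\Omega_Y=\{x\in\Omega:Y(x)=Y\}$ is simple. Let $L_1'$ be the disjoint union of the sets $\Omega_Y$ for which $|Y|<2t$ and $Y$ contains no pattern. By the first two observations, $L_1'\subseteq L_1$, and every string of $L_1\setminus L_1'$ is crowded. Since $t$ is constant, $L_1'$ has an unambiguous grammar of size $N^{O(1)}$.

**The full language.** The crowded strings of $\Omega$ form a union of at most $N^{O(t)}$ simple sets, one for each forest. Adding these gives a grammar for $L_1$. Concatenating $J$ copies gives a grammar for $L_\varphi$.

The subgrammar for $(L_1')^J$ is unambiguous. Its recall is at least $1-2JN^{-t/4}\ge1-1/n$. Choose each of its productions with probability proportional to the number of strings derived through that production. The resulting distribution is uniform on $(L_1')^J$, so its overlap equals its recall. $\square$

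## C Properties of Derivations

### C.1 Proof of Proposition 2.2

Remove productions of weight zero and useless nonterminals. Introduce fresh nonterminals so that each right side is empty, one terminal, or at most two nonterminals.

In a derivation of a nonempty string from $A$, consider the lowest nonterminal $A_0$ that derives the whole string. It applies a terminal production, or a binary production in which both children derive nonempty strings.

Let $w(A,A_0)$ be the total weight of the partial derivations from $A$ to the sentential form $A_0$. It is finite whenever $A_0$ derives a nonempty string, since otherwise some string would have infinite weight. For each terminal or binary production of such an $A_0$, give $A$ the same right side, with the weight multiplied by $w(A,A_0)$. Add the weights of duplicate productions.

The new productions form a grammar in Chomsky normal form with the same weights on nonempty strings. Indexing its nonterminals by intervals of $[n]$ gives the required positional grammar. $\square$

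### C.2 Proof of Proposition 6.1

**Counting.** We claim that a derivation from a nonterminal of level $\lambda$ uses at most $\max(0,2\lambda-3)$ critical productions. There are none when $\lambda=1$. For $\lambda\ge2$, we use induction on the derivation.

If the first production is not critical, one child has level $\lambda$. The other has fewer than $B$ positions and so has level $1$. The claim follows.

If the first production is critical, the levels of the children satisfy $\lambda_1,\lambda_2<\lambda$ and $\lambda_1+\lambda_2\le\lambda+1$. If both are at least $2$, the count is at most
$$1+(2\lambda_1-3)+(2\lambda_2-3)\le2\lambda-3.$$
Otherwise, it is at most $1+\max(0,2\lambda-5)\le2\lambda-3$.

A skeleton therefore has at most $2n/B$ productions, which gives the bound on the number of skeletons.

**Pieces.** Fix a skeleton $\kappa$. Its *heads* are the start symbol and the nonterminals on the right sides of its productions. We assign a piece of the derivation to each head $A$.

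If $A$ has level $1$, its piece is its entire subtree. This piece has at most $B$ positions and uses no critical production.

Otherwise, descend from $A$ through children of the same level until a critical production is applied, say at $A^*$. All subtrees branching off this path have level $1$. Hence the production applied at $A^*$ is the member of $\kappa$ with the largest scope contained in $\operatorname{scope}(A)$, and it is determined by $\kappa$. The piece of $A$ is the partial derivation from $A$ that leaves $A^*$ unexpanded. Its positions are $\operatorname{scope}(A)\setminus\operatorname{scope}(A^*)$, and there are fewer than $B$ of them.

The nonempty position sets of the pieces form $\Pi_\kappa$. Conversely, choose for each head any piece with the specified endpoints and no critical production. These choices assemble into a unique derivation with skeleton $\kappa$. Its weight is the product of the weights of the pieces, times a factor depending only on $\kappa$. This proves both the product structure and the conditional independence. $\square$

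In the next two proofs, the assumption on $s$ and the bound $B\ge N^{19/20}$ imply that the number of skeletons is at most
$$2^{2JN^{3/20}}.\tag{1}$$

### C.3 Proof of Proposition 6.2

We use Finner's inequality [10]. Let $f_1,\dots,f_k$ be nonnegative functions of independent random variables, where each variable affects at most $N$ functions. Then
$$\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^N)^{1/N}.$$
Suppose that $k$ events have this dependency structure, and each has probability at least $\rho$. Apply the inequality to $f_i=2^{-1/N}$ on the $i$th event and $f_i=1$ elsewhere. If $X$ is the number of events that occur, then $\mathbb E\,2^{-X/N}\le e^{-\rho k/(2N)}$. Markov's inequality gives
$$\Pr[X<\rho k/2]\le e^{-\rho k/(8N)}.\tag{2}$$

Fix a leaky skeleton $\kappa$ with $Q(\kappa)>0$, and let $Q_\kappa$ be the conditional distribution. Each part of $\Pi_\kappa$ meets at most $N$ records. Thus (2) applies under $Q_\kappa$ to events that concern distinct records.

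Let $Z_i$ be the set of cells that are one in record $i$ with $Q_\kappa$-probability less than $1/(2N)$. Call record $i$ *starved* if $|Z_i|>B$. Put $\delta=(2N)^{-r}$.

**Case 1: at least $J/2$ records are not starved.** For each such record, leakiness supplies a pattern that avoids $Z_i$ and has its cells in different parts. By independence, the record contains this pattern with probability at least $\delta$. By (2), at least $\delta J/4$ records are forbidden, except with probability $e^{-\delta J/(16N)}$.

In a string of $L_\varphi$, every forbidden record is crowded. Let $\mathcal A_0$ be the set of strings with at least $\delta J/4$ crowded records. Then
$$Q_\kappa(L_\varphi\setminus\mathcal A_0)\le e^{-\delta J/(16N)}.$$
Under $P$, each record is independently crowded with probability at most $2N^{-t/4}\le\delta/24$. Hence $P(\mathcal A_0)\le2^{-\delta J/4}$.

**Case 2: more than $J/2$ records are starved.** By a union bound, a starved record $i$ is zero throughout $Z_i$ with $Q_\kappa$-probability at least $1/2$. Let $\mathcal A_\kappa$ be the set of strings in which this happens for at least $J/8$ starved records. By (2),
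$$Q_\kappa(\Sigma^n\setminus\mathcal A_\kappa)\le e^{-J/(32N)}\le e^{-\delta J/(16N)}.$$
Under $P$, a starved record is zero throughout $Z_i$ with probability at most $2(1-p)^{B}\le2e^{-N^{1/4}}$. Therefore
$$P(\mathcal A_\kappa)\le2^J\bigl(2e^{-N^{1/4}}\bigr)^{J/8}.$$
By (1), the union of these sets over all skeletons in Case 2 has $P$-measure at most $2^{-J}$.

**Combining the cases.** Let $\mathcal A$ be the union of $\mathcal A_0$ and the sets $\mathcal A_\kappa$ from Case 2. Then
$$\begin{aligned}\operatorname{ov}(Q,P)&\le P(\mathcal A)+Q(L_\varphi\setminus\mathcal A)\\&\le2^{-\delta J/4}+2^{-J}+e^{-\delta J/(16N)}+Q(\text{the skeleton is not leaky}).\end{aligned}$$
Since $\delta J=N^3/2^r$, the first three terms sum to at most $2^{-N}$. $\square$

### C.4 Proof of Proposition 6.3

Put $K=N^{1/5}$. We first consider a single record.

**Claim.** *Let $\Pi$ be a leaky partition of the cells. Let $\mathcal F\subseteq\Omega$ consist of clean strings, with $U(\mathcal F)\ge2^{-K}$. Then some string $z\notin L_1$ agrees on each part of $\Pi$ with a member of $\mathcal F$.*

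*Proof.* Choose an inclusion-maximal set $Y$ of cells contained in at least a $(2p)^{|Y|}$ fraction of $\mathcal F$. The empty set qualifies, so such a set exists. The fraction is at most $2^Kp^{|Y|}$, so $|Y|\le K$.

Let $\mathcal F'$ be the members of $\mathcal F$ containing $Y$, and let $\nu$ be uniform on $\mathcal F'$. Then $U(\mathcal F')\ge2^{-K}(2p)^K=p^K$. By maximality,
$$\nu(S\subseteq x)\le(2p)^{|S|}\quad\text{for every }S\text{ disjoint from }Y.\tag{3}$$

Let $Z$ be the set of cells $i$ with $\nu(i\in x)<p/4$. By Markov's inequality, at least half of $\mathcal F'$ satisfies $|x\cap Z|\le p|Z|/2$. Under $U$, this event has probability at most $e^{-p|Z|/8}$. Thus
$$p^K/2\le e^{-p|Z|/8}.$$
Since $pB\ge N^{1/4}$ and $K\ln(1/p)\le N^{1/5}\ln N$, it follows that $|Z|\le B/2$. So $|Z\cup Y|\le B$, and some pattern $e$ avoids $Z\cup Y$ and has its cells in different parts.

Independently draw $x^0$ from $\nu$ and, for each $i\in e$, draw $x^i$ from $\nu$ conditioned on containing $i$. Let $z$ agree with $x^i$ on the part containing $i$, and with $x^0$ on all other parts. Then $e\subseteq z$. By (3), each cell outside $Y\cup e$ belongs to $z$ with probability at most
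$$\max\bigl(2p,\ (2p)^2/(p/4)\bigr)=16p.$$

Every source string is clean and contains $Y$. Therefore no collision of $z$ involves a cell of $Y$, and the two cells of any collision come from different, independent sources. The expected number of collisions not contained in $e$ is at most
$$N\Delta(16p)^2+r\Delta\cdot16p<1.$$
For some outcome, all collisions lie inside $e$. This string $z$ is forbidden. It is not crowded, because $|e|\le r<t$. Hence $z\notin L_1$. $\square$

Now fix a leaky skeleton $\kappa$ and a record $i$. Let $\mathcal F_{\kappa,i}$ be the set of clean strings of $\Omega$ that occur as record $i$ of a string in the box of $\kappa$.

Suppose $U(\mathcal F_{\kappa,i})\ge2^{-K}$. Apply the claim to the restriction of $\Pi_\kappa$ to record $i$, and extend each source record to a string in the box. Since the box is a product over $\Pi_\kappa$, it contains a string whose $i$th record is $z\notin L_1$. This contradicts soundness. So $U(\mathcal F_{\kappa,i})<2^{-K}$ for every $i$.

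The strings in this box with at least $J/2$ clean records therefore have $P$-measure at most $2^J(2^{1-K})^{J/2}$. By (1), the sum over all leaky skeletons is at most $2^{-J}$.

Finally, the strings with fewer than $J/2$ clean records have $P$-measure at most $2^J(2N^{-1/4})^{J/2}\le2^{-J}$. The total is at most $2^{1-J}\le2^{-N}$. $\square$

## D Proofs of the Main Theorems

Set $c=1/(12(r+4))$, so that $n^c=N^{1/12}$. A context-free grammar of size at most $2^{n^c}$ converts to a positional grammar with $s+1\le2^{N^{1/10}}$. For weighted grammars this follows from Proposition 2.2. For unweighted grammars, use the usual conversion to Chomsky normal form [19].

We also relate $F_1$ to overlap. Given a grammar of ambiguity $a$, assign weight one to every production. Each $\alpha\in\hat L$ then has $Q(\alpha)\ge1/(a|\hat L|)$. Consequently,
$$\operatorname{ov}(Q,P)\ge\frac{|\hat L\cap L_*|}{\max(|L_*|,\,a|\hat L|)}\ge\frac{F_1}{2a}.\tag{4}$$

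### D.1 Proof of Theorem 3.1

The recognizer and sampler are described in Section 5, and part (a) is Proposition 5.2.

Suppose $\varphi$ is unsatisfiable. By Proposition 4.3(b), no partition passes. By Proposition 4.3(c), with probability at least $1-2^{-N}$, every fine partition is leaky. In that event, every skeleton is leaky.

Proposition 6.2 bounds the overlap by $2^{-N}$. Proposition 6.3 bounds the recall of a sound grammar by $2^{-N}$. By (4), a grammar of ambiguity at most $2^{n^c}$ has $F_1\le2^{n^c+1-N}$. All three bounds are at most $2^{-n^c}$. $\square$

### D.2 Proof of Theorem 3.2

Let $m=n^{O(1)}$ be the size bound in Theorem 3.1(a). Choose $\gamma$ so that $(n+m)^\gamma\le n^c$, and write $T=T(n+m)$.

Given $\varphi$, construct $L_\varphi$ and run the learner for $T$ steps, answering its requests with the recognizer and the sampler. Reject if it does not return a grammar. Otherwise, put the grammar in positional form and obtain derivations in three ways, using $O(T^2)$ independent trials for each:

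1. Sample a derivation using the grammar's weights, if it has any.
2. Sample a derivation using weight one for every production.
3. Draw a string from $P$ and, if the grammar generates it, find any derivation.

Each operation takes expected time polynomial in $n$ and $T$, by dynamic programming over the nonterminals. For each derivation obtained, compute $\Pi_\kappa$. Accept if its restriction to some record passes.

If $\varphi$ is unsatisfiable, we never accept, by Proposition 4.3(b).

Suppose $\varphi$ is satisfiable. With probability at least $1/2-2^{-N}$, the learner returns a $T$-adequate grammar and the event in Proposition 4.3(c) holds. Each of the three ways to be adequate corresponds to one method:

- If the overlap is at least $1/T$, Proposition 6.2 applies to the first method.
- If the ambiguity is at most $T$ and $F_1\ge1/T$, then (4) and Proposition 6.2 apply to the second.
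- If the grammar is sound with recall at least $1/T$, Proposition 6.3 applies to the third.

In each case, one trial yields a skeleton that is not leaky with probability at least
$$\frac1{2T^2}-2^{-N}\ge\frac1{4T^2}.$$
Such a skeleton has a record whose fine partition is not leaky, and that partition passes. So we accept with probability bounded below by a positive constant. Truncating the expected running times and repeating a constant number of times gives the required algorithm.

For polynomial $T$, this gives $\mathrm{NP}=\mathrm{RP}$. Finally, $n+m$ is polynomial in $|\varphi|$. For sufficiently small $\gamma'>0$, taking $T(x)=2^{x^{\gamma'}}$ gives running time $2^{O(\sqrt{|\varphi|})}$. By the sparsification lemma, this contradicts the randomized Exponential Time Hypothesis [20, 21]. $\square$
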